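# When a Minority of Compromised Sensors Makes All Measurements Useless

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar Gaussian state is measured by $m$ sensors with i.i.d. Gaussian noise. An attacker who sees the state and all the readings rewrites $l$ of them. Mo and Sinopoli showed that the optimal estimator ignores the readings if $l\ge m/2$. We ask when a minority of the sensors is enough to force this outcome. For $m\ge 50$ and $2\le l<m/2$, we prove that ignoring the readings is optimal if and only if the signal-to-noise ratio of one sensor is at most
$$\frac1{m-2l}-\frac1m .$$
Equivalently, $2l/m$ must be at least the fraction of the prior variance that the sensors would explain without an attack. The threshold is the same for the squared, absolute and Huber costs. For $l=1$ and the squared cost, the formula fails for every $m\ge3$. For all remaining $(m,l)$ with $1\le l<m/2$, we locate the threshold within an explicit factor.

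## I. Introduction

An operator who expects some sensors to be compromised needs to know whether the network is still worth reading. Mo and Sinopoli [1] studied the estimator that minimizes the expected cost when a fully informed attacker controls $l$ of $m$ measurements. For $l\ge m/2$, they proved that a constant is optimal. For $l<m/2$, they expressed the optimal estimator through $\binom m{2l}$ local estimators, each of which discards $2l$ measurements.

Their result leaves room for a further possibility: the optimal local estimators may themselves be constant. The honest sensors would then be a majority, each of them informative, and yet no use of the data could improve on the prior. This paper studies that possibility in the Gaussian model.

Let $\rho^2$ be the fraction of the prior variance that the best estimator removes when there is no attack. For $m\ge50$, $l\ge2$ and a class of convex costs that contains the squared error, we show that the measurements are useless exactly when
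$$\frac lm\ \ge\ \frac{\rho^2}{2}. \tag{1}$$
The familiar fraction $1/2$ is thus the noiseless limit of (1). The statement is exact at each finite $m\ge50$, includes the case of equality, and covers all estimators.

If (1) fails, an estimator that reacts only to a rare event improves on the prior. The converse is the main part of the paper. It requires an attack that leaves no exploitable trace on any event, however rare. We obtain one by comparing the lowest and the highest $m-2l$ order statistics of the measurements.

### Related Work

The closest results are the threshold $l\ge m/2$ of [1] and its counterpart for detection [2]. Later work on secure estimation treats, among other problems, dynamical systems [3] and error exponents for long observation records [4].

In robust statistics, the minimax risk of Gaussian mean estimation is now known up to constant factors for all $l<m/2$ [5], [6]. Peng and Neykov [5, Lemma 2.1] also bound the corrupted Bayes risk from below by half of the Bayes risk with $m-2l$ clean samples. Chen et al. [7] give rates for robust estimation of the posterior mean under a Gaussian prior. Bounds of this kind cannot decide whether the optimal risk equals the prior risk. Couplings of Gaussian samples that are close in Hamming distance with high probability give lower bounds in [8], [9]. We need a coupling that is close with probability one, at the exact critical parameter.

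Several of our tools come from elsewhere. That a test becomes trivial when two contamination neighborhoods overlap goes back to Huber [10]. The use of optimal transport for adversarial decisions appears in [11], and we rely on Strassen's theorem [12]. The compression in Lemma 2 is a standard device for isoperimetric problems, see [13]. Lemma 4 is an order-statistics analogue of a domination criterion of Liggett and Steif [14] for binary variables. Its proof uses the usual sequential coupling by hazard rates [15].

Section II states the problem. Sections III and IV treat the two sides of the threshold, and Section V proves the scalar inequality on which Section IV rests. Section VI considers $l=1$ and $m<50$. Section VII gives examples, and Section VIII lists what remains open.

## II. Problem Formulation

The state is $x\sim\mathcal N(0,s^2)$ with $s>0$. The measurements are
$$y_i=x+v_i,\qquad i=1,\dots,m,$$
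where the $v_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $x$. Unit noise variance is a normalization, so $s^2$ is the signal-to-noise ratio.

An estimator is a Borel function $f:\mathbb R^m\to\mathbb R$. Let $d$ denote the Hamming distance. As in [1], the worst-case expected cost is
$$\mathcal C(f)=\mathbb E\sup_{d(y^c,y)\le l}c\big(x-f(y^c)\big).$$
The supremum is universally measurable.

We assume throughout that $c$ is even, convex and nonconstant, that $c(0)=0$, and that $c'(u)/u$ is nonincreasing on $(0,\infty)$. Examples are $|e|^p$ with $1\le p\le2$ and the Huber cost. These assumptions give $0<c'(u)\le c'(1)\max(1,u)$ for $u>0$. The best constant estimator is $0$.

*Definition 1:* The measurements are *useless* if $\mathcal C(f)\ge\mathcal C(0)$ for every $f$. Otherwise they are *useful*.

Since [1] settles $l\ge m/2$, we take $1\le l<m/2$ and write
$$r=2l,\qquad k=m-r,\qquad \alpha=\frac mk,\qquad \varepsilon=\alpha-1=\frac rk,\qquad \theta=\frac1k-\frac1m=\frac r{mk}.$$
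The explained fraction of the variance is $\rho^2=ms^2/(1+ms^2)$. Condition (1) is equivalent to $s^2\le\theta$.

*Definition 2:* Let $\xi>0$ be independent of $v$, with density proportional to $c'(u)e^{-u^2/(2s^2)}$. Let $\nu_+$ and $\nu_-$ be the laws of $v+\xi\mathbf 1$ and $v-\xi\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

With $\kappa=\mathbb E[c'(x);\,x>0]$, this means that
$$\kappa\,\nu_\pm(A)=\mathbb E\big[c'(|x|);\ \pm x>0,\ y\in A\big].$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put
$$\bar\Phi=1-\Phi,\qquad g=-\log\bar\Phi,\qquad h=g'=\phi/\bar\Phi .$$
We use the classical facts [16] that on all of $\mathbb R$,
$$h(z)>z,\qquad 0<h'(z)=h(z)\big(h(z)-z\big)<1,\qquad h''(z)>0. \tag{2}$$

## III. Estimation Above the Threshold

*Theorem 1:* For all $1\le l<m/2$, the measurements are useful if $s^2>\theta$.

Let $A_t$ be the event that all $m$ measurements exceed $t$. Let $A'_t$ be the event that at least $k$ of them do.

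*Lemma 1:* If $\nu_+(A_t)>\nu_-(A_t')$ for some $t$, then the measurements are useful.

*Proof:* Let $f_q$ equal $q>0$ when at least $m-l$ reported values exceed $t$, and $0$ otherwise. The attacker cannot move the output away from $q$ on $A_t$, or away from $0$ outside $A_t'$. Hence
$$\mathcal C(f_q)-\mathcal C(0)\le\mathbb E\big[c(x-q)-c(x);A_t\big]+\mathbb E\big[(c(x-q)-c(x))_+;A_t'\setminus A_t\big]. \tag{3}$$
By dominated convergence, the right side is $q\kappa\big(\nu_-(A_t')-\nu_+(A_t)\big)+o(q)$ as $q\downarrow0$. ■

*Proof of Theorem 1:* Below, $C_1,C_2>0$ do not depend on $t$, and $t$ is large. We have $\nu_+(A_t)=\mathbb E\,\bar\Phi(t-\xi)^m$ and
$$\frac{u^2}{s^2}+m(t-u)^2=\frac{mt^2}{1+ms^2}+\Big(m+\frac1{s^2}\Big)(u-\rho^2t)^2 .$$
Restrict the expectation to $\xi\in[\rho^2t,\rho^2t+1]$ and use $\bar\Phi(z)\sim\phi(z)/z$. This gives
$$\nu_+(A_t)\ge C_1\,c'(\rho^2t)\,t^{-m}\exp\Big(-\frac{mt^2}{2(1+ms^2)}\Big). \tag{4}$$
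A union bound and the inequality $\bar\Phi(t+u)\le\bar\Phi(t)e^{-tu}$ for $u\ge0$ give
$$\nu_-(A_t')\le\binom mk\mathbb E\,\bar\Phi(t+\xi)^k\le C_2\,t^{-k}e^{-kt^2/2}\,\mathbb E\,e^{-kt\xi}. \tag{5}$$
The condition $s^2>\theta$ says that $m/(1+ms^2)<k$. So Lemma 1 applies for large $t$. ■

## IV. Estimation At and Below the Threshold

*Theorem 2:* Let $m\ge50$, $2\le l<m/2$ and $s^2\le\theta$. Then the measurements are useless. Moreover, there is one randomized attack, depending only on $y$ and the sign of $x$, against which every estimator has expected cost at least $\mathcal C(0)$.

For random vectors, write $X\preceq Y$ if they can be coupled so that $X\le Y$ coordinatewise. This relation is transitive and is preserved by mixing. Let $v_{(1)}<\dots<v_{(m)}$ be the ordered noises, and set
$$v_L=(v_{(1)},\dots,v_{(k)}),\qquad v_H=(v_{(r+1)},\dots,v_{(m)}).$$
The *reflection* $(z_1,\dots,z_k)\mapsto(-z_k,\dots,-z_1)$ reverses $\preceq$ and exchanges the laws of $v_L$ and $v_H$.

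Lemmas 2–4 hold for all $1\le l<m/2$. They reduce the theorem to an inequality in one real variable.

*Lemma 2:* If $v_L+\xi\mathbf 1\preceq v_H-\xi\mathbf 1$, then the conclusions of Theorem 2 hold.

*Proof:* We proceed in three steps.

1) Call Borel sets $A,B\subseteq\mathbb R^m$ *separated* if $d(y,y')>r$ for all $y\in A$ and $y'\in B$. We claim that separated sets satisfy
$$\nu_+(A)+\nu_-(B)\le1. \tag{6}$$

Fix a coordinate $i$. Replace each section of $A$ in direction $i$ by the open upper half-line of the same standard Gaussian measure. Replace each section of $B$ by the corresponding open lower half-line. Relative to the standard Gaussian measure, the density of $\nu_+$ increases in each coordinate and that of $\nu_-$ decreases. So the left side of (6) does not decrease.

The sets remain separated. Indeed, two nonempty sections of $A$ and $B$ have base points at distance at least $r$. If that distance equals $r$, the sections are disjoint. Their measures then sum to at most one, so the half-lines are also disjoint.

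The operation preserves monotonicity in the other coordinates. After applying it for $i=1,\dots,m$, we may therefore assume that $A$ is an increasing set.

2) By hypothesis, the sorted versions of $y\sim\nu_+$ and $y'\sim\nu_-$ can be coupled so that $y_{(j)}\le y'_{(j+r)}$ for $j\le k$. Choose an independent uniform permutation $\pi$. Place $y_{(j)}$ and $y'_{(j+r)}$ in position $\pi(j)$, with indices taken modulo $m$. Both laws are exchangeable, so this is a coupling of $\nu_+$ and $\nu_-$. In it, $y_i\le y_i'$ in at least $k$ positions.

If $y\in A$, raising these $k$ coordinates to those of $y'$ gives a point of $A$ within distance $r$ of $y'$. Hence $y'\notin B$, which proves (6).

3) Strassen's theorem [12] states that two probability measures on $\mathbb R^m$ have a coupling concentrated on a closed set $\Sigma$ if the masses they give to Borel sets $A$ and $B$ sum to at most one whenever $A\times B$ misses $\Sigma$. The set $\{d\le r\}$ is closed. By (6), there is thus a coupling $(y,y')$ of $\nu_+$ and $\nu_-$ with $d(y,y')\le2l$ almost surely. Choose measurably a point $M(y,y')$ within distance $l$ of both.

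If $x>0$, the attacker treats the true measurements as $y$ and draws $y'$ from its conditional law. If $x<0$, it treats them as $y'$ and draws $y$. In both cases it reports $M(y,y')$.

Attach variables $\xi$ to $y$ and $\xi'$ to $y'$ by the conditional laws of Definition 2, independently given $(y,y')$. With $F=f(M(y,y'))$, the expected cost under this attack is
$$\kappa\,\mathbb E\left[\frac{c(\xi-F)}{c'(\xi)}+\frac{c(\xi'+F)}{c'(\xi')}\right]\ge\kappa\,\mathbb E\left[\frac{c(\xi)}{c'(\xi)}-F+\frac{c(\xi')}{c'(\xi')}+F\right]=\mathcal C(0),$$
where the inequality holds pointwise by convexity. ■

The hypothesis of Lemma 2 has a random shift on each side. We now move both shifts to the left, pairing large values of one with small values of the other.

*Definition 3:* Let $R_0=\sqrt{2\log2}$, and let $\chi$ be the length of a standard normal vector in $\mathbb R^4$, independent of $v$. Define
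$$W=\begin{cases}\chi+R_0^2/\chi,&\chi>R_0,\\ 2R_0,&\chi\le R_0.\end{cases}$$

*Lemma 3:* If $v_L+sW\mathbf 1\preceq v_H$, then $v_L+\xi\mathbf 1\preceq v_H-\xi\mathbf 1$.

*Proof:* Let $R$ be independent of $v$, with $\mathbb P(R>u)=e^{-u^2/2}$ for $u\ge0$. Since $c'(u)/u$ is nonincreasing, $\xi\preceq sR$. It therefore suffices to prove the conclusion with $sR$ in place of $\xi$.

The median of $R$ is $R_0$. Let $R_{\rm hi}$ and $R_{\rm lo}$ have the laws of $R$ conditioned to lie above and below $R_0$. Let $U$ be uniform on $[0,1]$ and independent of $(v,\chi)$. The density of $R_{\rm lo}^2$ is decreasing on $[0,R_0^2]$, so $R_{\rm lo}\preceq R_0\sqrt U$. Both $(R_{\rm hi}^2-R_0^2)/2$ and $(1-U)\chi^2/2$ are standard exponential, so we may take
$$R_{\rm hi}^2=R_0^2+(1-U)\chi^2 .$$
By the Cauchy–Schwarz inequality,
$$R_{\rm hi}+R_0\sqrt U\le\sqrt{1+R_0^2/\chi^2}\,\sqrt{R_{\rm hi}^2+U\chi^2}=\chi+R_0^2/\chi .$$
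The left side is nondecreasing in $\chi$, so it is at most $W$.

Since $W$ is independent of $U$, we can apply the hypothesis conditionally on $U$. This yields
$$v_L+sR_{\rm hi}\mathbf 1\ \preceq\ v_H-sR_0\sqrt U\,\mathbf 1\ \preceq\ v_H-sR_{\rm lo}\mathbf 1 .$$
Reflection gives $v_L+sR_{\rm lo}\mathbf 1\preceq v_H-sR_{\rm hi}\mathbf 1$. An equal mixture of the two relations proves the claim. ■

*Lemma 4:* Let $\zeta$ be a real random variable independent of $v$, and put $J(t)=\mathbb E\,\bar\Phi(t-\zeta)^m$. Let $Z$ be the ordered vector of $k$ i.i.d. variables with survival function $J^{1/k}$. Then $v_L+\zeta\mathbf 1\preceq Z$.

*Proof:* Put $Y_j=v_{(j)}+\zeta$. Condition on $Y_1=z_1,\dots,Y_j=z_j$ and $Y_{j+1}>t$, where $j<k$ and $t>z_j$. The conditional law of $\zeta$ is
$$P_j(du)\ \propto\ \bar\Phi(t-u)^{m-j}\prod_{i\le j}\phi(z_i-u)\ \mathbb P(\zeta\in du).$$
The conditional hazard rate of $Y_{j+1}$ at $t$ is $(m-j)\int h(t-u)\,P_j(du)$. For $j=0$ it equals $-J'(t)/J(t)$.

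The ratio $dP_j/dP_0$ is proportional to $\prod_{i\le j}\phi(z_i-u)/\bar\Phi(t-u)$. Each factor decreases in $u$, because its logarithmic derivative is $z_i-u-h(t-u)<0$ by (2). The function $h(t-u)$ also decreases in $u$. Two decreasing functions are nonnegatively correlated, so
$$\int h(t-u)\,P_j(du)\ge\int h(t-u)\,P_0(du)=-\frac{J'(t)}{mJ(t)} .$$
Now use $(m-j)/m\ge(k-j)/k$ and integrate the hazard rate:
$$\mathbb P(Y_{j+1}>t\mid z_1,\dots,z_j)\le\min\{1,\,J(t)/J(z_j)\}^{(k-j)/k}.$$
The right side is $\mathbb P(Z_{j+1}>t\mid Z_j=z_j)$, and it is nondecreasing in $z_j$. Also, $Y_1$ and $Z_1$ have the same law, and $Z$ is a Markov chain. Successive quantile couplings therefore give $Y_j\le Z_j$ for all $j\le k$. ■

The last ingredient is proved in Section V.

*Lemma 5:* Let $m\ge50$, $2\le l<m/2$ and $s^2\le\theta$. Then
$$\mathbb E\,\bar\Phi(t-sW)^m\le\big(1-\Phi(t)^\alpha\big)^k\qquad\text{for all }t\in\mathbb R. \tag{7}$$

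*Proof of Theorem 2:* Let $Z^*$ be the ordered vector of $k$ i.i.d. variables with distribution function $\Phi^\alpha$. Lemma 4 with $\zeta=sW$, together with (7), gives $v_L+sW\mathbf 1\preceq Z^*$. Lemma 4 with $\zeta=0$, followed by reflection, gives $Z^*\preceq v_H$. Lemmas 3 and 2 complete the proof. ■

*Remark 1:* The restrictions on $m$ and $l$ enter only through Lemma 5. Inequality (7) implies uselessness for any $1\le l<m/2$.

## V. The Scalar Inequality

Let $a>0$ be defined by $\Phi(a)^\alpha=1/2$, and put
$$b(w)=1.613+\tfrac32\log(w+1.6),\qquad w\ge0 .$$
We first restrict the range of $t$ and bound the exponential moments of $W$.

*Lemma 6:* If (7) holds at $t=a$, then it holds for all $t<a$.

*Proof:* Let $D(u)=\Phi(a+u)^\alpha+\Phi(a-u)^\alpha$ for $u\ge0$, so that $D(0)=D(\infty)=1$. With $p=\alpha\Phi^{\varepsilon}\phi$, the derivative $D'(u)$ has the sign of $\log p(a+u)-\log p(a-u)$. This difference vanishes at $u=0$, and its derivative is
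$$\varepsilon\big[h(-a-u)+h(-a+u)\big]-2a .$$
By the convexity of $h$, this is nondecreasing for $u\ge0$. So $D'$ can change sign only from negative to positive, and $D\le1$. Writing $\psi_t(u)=\bar\Phi(t-u)^m$, we obtain
$$\psi_t(2a)\le\big(1-\Phi(t)^\alpha\big)^k ,$$
with equality at $t=a$.

For $t<a$, the ratio $\psi_t'(u)/\psi_a'(u)$ has logarithmic derivative $(m-1)[h(t-u)-h(a-u)]+t-a<0$. Thus $\psi_t$ is an increasing concave function of $\psi_a$. By Jensen's inequality, $\mathbb E\,\psi_a(sW)\le\psi_a(2a)$ implies $\mathbb E\,\psi_t(sW)\le\psi_t(2a)$. ■

*Lemma 7:* For $\eta\ge0$, we have $\log\mathbb E\,e^{\eta W-\eta^2/2}\le b(\eta^2)$.

*Proof:* Put $p_0=\mathbb P(\chi>R_0)=(1+\log2)/2$. We claim that
$$\mathbb P(W>w,\ \chi>R_0)\le(2w^2+2.5)\,e^{-w^2/2},\qquad w\ge0. \tag{8}$$
For $w\ge2R_0$, write $w=u+R_0^2/u$ with $u\ge R_0$, and let $\omega=R_0^2/u^2\le1$. Then $w^2=u^2+(2+\omega)R_0^2$. Using $2^\omega\le1+\omega$, we get
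$$e^{w^2/2}\,\mathbb P(\chi>u)=(4+2u^2)2^\omega\le(4+2u^2)(1+\omega)=2w^2+(4-2R_0^2)(1+\omega).$$
The last term is below $2.5$. On $[0,2R_0]$, the left side of (8) equals $p_0$, while the right side is unimodal and is at least $p_0$ at both ends. This proves (8).

The event $\chi\le R_0$ contributes at most $(1-p_0)e^{2R_0^2}=16(1-p_0)$ to the expectation. Integrating by parts on its complement gives
$$\mathbb E\,e^{\eta W-\eta^2/2}\le16(1-p_0)+p_0+\eta\int_{\mathbb R}(2w^2+2.5)e^{-(w-\eta)^2/2}dw\le2\sqrt{2\pi}\,(\eta^3+2.25\eta+0.7).$$
With $n=\sqrt{\eta^2+1.5}$, we have $n^6-(\eta^3+2.25\eta)^2\ge1.68n^2$, and so $n^3\ge\eta^3+2.25\eta+0.84/n$. Hence
$$(\eta^2+1.6)^{3/2}\ge n^3+0.15n\ge\eta^3+2.25\eta+0.7 .$$
Finally, $\log(2\sqrt{2\pi})<1.613$. ■

*Proof of Lemma 5:* We may take $s^2=\theta$ and, by Lemma 6, $t\ge a$. The proof has six steps. Decimal constants are values of $\Phi$ and of elementary functions, rounded in the safe direction.

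1) *A tangent bound.* Define $z$ by $t=z+\varepsilon h(z)$, and write
$$h=h(z),\qquad \delta=\varepsilon h,\qquad \eta=smh .$$
Then $s\eta=\delta$ and $\eta^2=r\alpha h^2$. By convexity, $g(t-sW)\ge g(z)+h\cdot(\delta-sW)$. With Lemma 7, this gives
$$\log\mathbb E\,\bar\Phi(t-sW)^m\le-mg(z)-\eta^2/2+b(\eta^2).$$
Introduce
$$N(z)=g(z)-\frac{h(z)^2}2,\qquad G(t)=\log\frac{1-\Phi(t)^\alpha}{1-\Phi(t)},\qquad V=\int_0^\delta(\delta-u)\big(1-h'(z+u)\big)du\ge0 .$$
The logarithm of the right side of (7) is $kG(t)-kg(t)$. Taylor's formula gives $g(t)=g(z)+\delta h+\delta^2/2-V$. Substituting, we see that it suffices to prove
$$rN(z)+kG(t)+kV\ \ge\ b(r\alpha h^2). \tag{9}$$

2) *Elementary facts.* We have $N\ge0$, since $N(-\infty)=0$ and $N'=h(1-h')>0$. Also $N(-1)>0.131$ and $N(0)>0.374$. From $g=z^2/2+\log(\sqrt{2\pi}\,h)$ and $h^2-z^2\le2h'<2$, we get
$$N(z)\ge\log h-0.0811. \tag{10}$$

The function $G(t)$ increases in $t$, being the logarithm of a chord slope of $u\mapsto u^\alpha$. For fixed $t$, it is concave in $\alpha$ and vanishes at $\alpha=1$. Further,
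$$G(a)=-\log\big(2(1-2^{-1/\alpha})\big)\ge\log\frac{\alpha}{2\log2}. \tag{11}$$
The derivative of this expression for $G(a)$ in $\alpha$ is $u^2/((e^u-1)\log2)$ with $u=(\log2)/\alpha$, and it decreases in $\alpha$. Hence $\Gamma(\alpha)=G(a)/\varepsilon$ is decreasing, and $kG(t)\ge r\Gamma(\alpha)$.

For $\lambda\ge1$, we have $b(\lambda w)\le b(w)+\frac32\log\lambda$. Since $b>3/2$, it follows that
$$F\ge b(w)\quad\Longrightarrow\quad\lambda F\ge b(\lambda w). \tag{12}$$

3) *The case $r=4$.* Here $\alpha\le25/23$. If $z<0$, then $t<\varepsilon h(0)$, and the concavity of $\log\Phi$ gives
$$\alpha\log\Phi(t)<-\log2-\varepsilon(\log2-2\alpha/\pi)<-\log2 .$$
This contradicts $t\ge a$, so $z\ge0$.

Let $G_*$ denote $G$ for $\alpha=25/23$. Concavity in $\alpha$ gives $kG(t)\ge4G(z)/\varepsilon\ge46G_*(z)$. It is thus enough to show that
$$4N(z)+46G_*(z)\ge b\big(\tfrac{100}{23}h(z)^2\big).$$
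Both sides increase in $z$, so Table I proves this on $[0,2]$. For $z\ge2$, the left side is at least $4\log h-0.325+3.61$ by (10). This exceeds $6.7$ at $z=2$. Its slope in $\log h$ is $4$, while that of the right side is at most $3$.

**TABLE I.** Bounds for $r=4$.

| $[z_0,z_1]$ | $4N(z_0)\ge$ | $46G_*(z_0)\ge$ | $b(\frac{100}{23}h(z_1)^2)\le$ |
|---|---|---|---|
| $[0,\,0.15]$ | 1.49 | 2.61 | 4.06 |
| $[0.15,\,0.4]$ | 1.67 | 2.79 | 4.44 |
| $[0.4,\,0.75]$ | 1.97 | 3.05 | 4.96 |
| $[0.75,\,1.25]$ | 2.40 | 3.34 | 5.64 |
| $[1.25,\,2]$ | 3.01 | 3.61 | 6.51 |

4) *The case $6\le r\le44$ and $z\ge-1$.* For $z\ge0$, (10) and $N(0)>0.374$ give $N(z)\ge0.374+\frac12\log\max(1,h^2/2.5)$. Since $r\ge3$, inequality (9) then follows from
$$r\big(0.374+\Gamma(\alpha)\big)\ge b(2.5\,r\alpha). \tag{13}$$
For $-1\le z<0$, we have $h^2<0.64$, and (9) follows from
$$r\big(0.131+\Gamma(\alpha)\big)\ge b(0.64\,r\alpha). \tag{14}$$
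As $m\ge50$, we have $\alpha\le50/(50-r)$. By (12) and the monotonicity of $\Gamma$, it suffices to check each row of Table II at its smallest $r$ and its largest $\alpha$.

**TABLE II.** Lower bounds on the left sides and upper bounds on the right sides of (13) and (14).

| $r$ (even) | $\alpha\le$ | $\Gamma\ge$ | (13) | (14) |
|---|---|---|---|---|
| 6 | 25/22 | 0.66 | $6.20>6.01$ | $4.74>4.30$ |
| 8 to 22 | 25/14 | 0.56 | $7.47>7.05$ | $5.52>5.18$ |
| 24 to 44 | 25/3 | 0.25 | $14.97>10.95$ | $9.14>8.92$ |

5) *The case $r\ge46$ and $z\ge-1$.* Now $\alpha\le r+1$, so $r\Gamma(\alpha)\ge r\Gamma(r+1)\ge3.52$ by (11). We have
$$0.374r+3.52\ge b\big(2.5r(r+1)\big),\qquad 0.131r+3.52\ge b\big(0.083r(r+1)\big).$$
Indeed, at $r=46$ these follow from $20.7>14.6$ and $9.54>9.42$, and the right sides have derivative at most $3/r<0.131$.

The first inequality gives (13), which settles $z\ge0$. The second gives $rN+r\Gamma\ge b(r\alpha h^2)$ at $z=-1$, because $h(-1)^2<0.083$. This extends to $[-1,0]$, since on that interval (2) yields
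$$r\frac{dN}{d\log h}=r\,\frac{h(1-h')}{h-z}\ge46\,\frac{h(-1)(1-2/\pi)}{h(-1)+1}>3 .$$

6) *The case $z<-1$.* Here $1+a<\delta<0.288\,\varepsilon$. This forces $\alpha>4.4$, and hence $a>1$. Repeating the argument gives $\alpha>7.9$, $a>1.3$ and $\delta>2.3$.

Since $1-h'$ is decreasing, $V$ is at least its value for $z=-1$ with the same $\delta$. In terms of the concave function $L(u)=g(u)-u^2/2$, this gives
$$V\ge L(-1)+\delta L'(-1)-L(\delta-1)\ge0.914\,\delta-0.991,$$
where we bounded $L(\delta-1)$ by the tangent to $L$ at $2$. Note also that $r\alpha h^2=k\delta^2\alpha/\varepsilon$.

If $k\ge2$, then $G(a)\ge1.74$ by (11), and $\alpha/\varepsilon\le1.145$. By (12), it suffices to show that
$$1.498+1.828\,\delta\ge b(2.29\,\delta^2).$$
At $\delta=2.3$ this follows from $5.70>5.55$. Beyond that point the right side has slope at most $3/\delta<1.828$.

If $k=1$, then $\alpha\ge50$. So $a>2$, $\delta>3$, $G(a)\ge3.585$ and $\alpha/\varepsilon\le1.021$. It suffices to show that
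$$2.594+0.914\,\delta\ge b(1.021\,\delta^2).$$
At $\delta=3$ this follows from $5.33>5.19$. Beyond that point the right side has slope at most $0.86$.

This proves (9) in all cases. ■

## VI. Special Cases

For the squared cost, the hypothesis $l\ge2$ cannot be dropped from Theorem 2.

*Theorem 3:* Let $c(e)=e^2$, $l=1$ and $m\ge3$. Then the measurements are useful for all $s^2$ in a neighborhood of $\theta$.

*Proof:* At $s^2=\theta$, the exponents in (4) and (5) agree. The density of $\xi$ is at most $u/s^2$, so $\mathbb E\,e^{-kt\xi}\le(skt)^{-2}$. Hence $\nu_+(A_t)/\nu_-(A_t')$ is at least a constant multiple of $t^{1-m}/t^{-k-2}=t^{3-2l}$. For $l=1$, the ratio therefore exceeds one at some $t$. At that $t$ it is continuous in $s$, and Lemma 1 applies. ■

The formula is nevertheless always correct within an explicit factor.

*Theorem 4:* Let $1\le l<m/2$ and $\lambda=\max\{\lceil2/l\rceil,\lceil50/m\rceil\}$. If $s^2\le\theta/\lambda$, then the measurements are useless.

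*Proof:* The pair $(\lambda m,\lambda l)$ has the same $\alpha$ and has threshold $\theta/\lambda$. By Jensen's inequality and Lemma 5 for that pair,
$$\big(\mathbb E\,\bar\Phi(t-sW)^m\big)^\lambda\le\mathbb E\,\bar\Phi(t-sW)^{\lambda m}\le\big(1-\Phi(t)^\alpha\big)^{\lambda k}.$$
This is (7), and Remark 1 applies. ■

## VII. Numerical Examples

Take $c(e)=e^2$, $m=100$ and $s^2=0.09$. Without an attack, the measurements reduce the mean squared error tenfold. With $l=45$ we have $\theta=0.09$, so no estimator improves on the prior, although 55 sensors are honest. With $l=44$, some estimator does.

Next consider the example of [1], in which $s=1$ and $c(e)=e^2$. For $m=2l+1$, the optimal estimator is the median of local estimates $\tau_i(y_i)$ that minimize $\mathbb E\max_i(x-\tau_i(y_i))^2$. For $m=3$, the computations in [1] returned linear $\tau_i$. This cannot persist for larger networks.

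*Corollary 1:* In this example, for every odd $m\ge7$, the optimal $\tau_i$ cannot all be affine.

*Proof:* By convexity and symmetry, the infimum over affine families equals the infimum over $\tau_i(y_i)=\beta y_i$. From $(x-\beta y_i)^2\ge x^2-2\beta xy_i$, we get
$$\mathbb E\max_i(x-\beta y_i)^2\ge1-2\beta+2|\beta|\sqrt{2/\pi}\;\mathbb E\max_iv_i\ge1,$$
because $\mathbb E\max_{i\le7}v_i>1.35>\sqrt{\pi/2}$ [17].

On the other hand, $\theta=1-1/m<s^2$. For the step functions $\tau_i(y_i)=q\,\mathbb 1\{y_i>t\}$, the objective equals $1$ plus the right side of (3). By the proof of Theorem 1, this is below $1$ for suitable $t$ and $q$. ■

## VIII. Conclusion and Future Work

For Gaussian sensors with $m\ge50$ and $l\ge2$, and for the costs of Section II, the measurements are useless exactly when $l/m\ge\rho^2/2$. A minority of the sensors can therefore be as damaging as a majority.

We have not found the exact threshold for $l=1$, where the formula fails for the squared cost, or for $m<50$. The number 50 comes from the estimates in Section V, and we do not claim that it is optimal. The improvement that we exhibit above the threshold rests on rare events and may be very small. Its optimal size remains open, as do the thresholds for unequal sensors and for vector states.
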